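# A relaxed inertial Tseng method without line search for monotone inclusions beyond Lipschitz continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the relaxed inertial Tseng method with the usual non-increasing self-adaptive step size for a solvable inclusion $0\in(A+B)x$ in a real Hilbert space, where $A$ is single-valued and monotone and $B$ is maximal monotone. The existing convergence theory takes $A$ to be Lipschitz continuous, which keeps the step sizes away from zero. We prove that the same iteration converges weakly when $A$ is only uniformly continuous on bounded sets and grows at most linearly, although the step sizes may then tend to zero. Continuity and linear growth suffice if the space is finite dimensional or if $A+B$ is the subdifferential of a convex function. These results hold under two explicit parameter conditions, which allow non-monotone inertia, inertia tending to one and vanishing relaxation. We also bound the best residual by the modulus of continuity of $A$. Finally, we show that in infinite dimensions the method can fail for a bounded, locally Lipschitz $A$.

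**Keywords** Monotone inclusion problem · Tseng's method · Relaxed inertial method · Self-adaptive step size · Uniform continuity · Weak convergence

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15

## 1 Introduction

Throughout, $H$ is a real Hilbert space. We say that an operator $A:H\to H$

(a) is monotone if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in H$;

(b) is $\nu$-Hölder continuous, $0<\nu\le1$, if $\|Ax-Ay\|\le L\|x-y\|^\nu$ for some $L>0$ and all $x,y\in H$ (Lipschitz continuous if $\nu=1$);

(c) is uniformly continuous on bounded sets if $Aa_n-Ab_n\to0$ whenever $\{a_n\}$ is bounded and $a_n-b_n\to0$;

(d) has linear growth if $\|Ax\|\le M(1+\|x\|)$ for some $M>0$ and all $x\in H$.

Every operator that is uniformly continuous on $H$, and hence every Hölder or Lipschitz operator, satisfies (c) and (d). For a maximal monotone operator $B:H\to2^H$, we write $Gra(B)$ for its graph and $J^B_\lambda=(I+\lambda B)^{-1}$ for its resolvent.

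Given a monotone $A$ and a maximal monotone $B$, we consider the monotone inclusion problem (MIP)
$$\text{find } x\in H \text{ such that } 0\in(A+B)x, \tag{1.1}$$
whose solution set is denoted by $\Omega$. Convex minimization problems, saddle point problems and variational inequalities all have this form. Tseng [17] solved it by the iteration
$$y_n=J^B_{\lambda_n}(x_n-\lambda_nAx_n),\qquad x_{n+1}=y_n+\lambda_n(Ax_n-Ay_n). \tag{1.2}$$
When the Lipschitz constant of $A$ is unknown, a common choice (see, e.g., [18]) is
$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu\|x_n-y_n\|}{\|Ax_n-Ay_n\|}\Big\},\qquad \mu\in(0,1). \tag{1.3}$$
This rule needs no extra evaluations and never rejects a step.

Boţ, Sedlmayer and Vuong [5] combined (1.2) and (1.3) with inertial factors $\theta_n$ and relaxation factors $\tau_n$. Mzimela, Izuchukwu, Mebawondu and Narain [11] studied this scheme under explicit bounds on $\theta_n$ that go back to Dong [8]. Their main result [11, Theorem 4.2] gives weak convergence when $A$ is Lipschitz continuous, $\{\theta_n\}$ is non-decreasing and obeys those bounds, and $\liminf\tau_n>0$. Maulén, Roldán and Vega [10] treat a more general scheme, also with Lipschitz data. For constant parameters, their condition for Tseng's method reads
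$$\tau\,\frac{1-\theta+2\theta^2}{(1-\theta)^2}<\frac{2}{1+\mu^2}, \tag{1.4}$$
where $\mu$ bounds the product of the step size and the Lipschitz constant. Inertia tending to one, with vanishing relaxation, was analysed for the proximal point algorithm by Attouch and Cabot [2].

The proofs in [5, 10, 11] rely on $\inf\lambda_n>0$. Without Lipschitz continuity this can fail, and the standard remedy is a line search, as in [17] and, recently, [1, 14]. The adaptive methods in [9, 13] avoid a line search but assume local Lipschitz continuity. The universal method of [3] handles nonsmooth operators, with guarantees for averaged iterates. Rates under Hölder continuity are given in [7, 19]. We know of no earlier proof that the iterates generated with rule (1.3) converge under uniform continuity alone.

Our aim is to remove the Lipschitz hypothesis from [11, Theorem 4.2] while leaving the iteration unchanged. Suppose that $\Omega\ne\emptyset$, that $A$ is monotone and continuous with linear growth, and that the parameters satisfy Assumption 3.2 below. We prove the following.

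1. The iterates converge weakly to a solution if $A$ is uniformly continuous on bounded sets, or if $A+B$ is a convex subdifferential (Theorem 4.3).
2. Assumption 3.2 follows from the parameter conditions of [11], even without $\liminf\tau_n>0$ (Remark 3.5). That hypothesis can therefore be deleted as well.
3. If $A$ is uniformly continuous on bounded sets, the best residual decays at a rate given by its modulus of continuity (Theorem 4.4). For a $\nu$-Hölder operator and constant parameters, the rate is $O(n^{-\nu/2})$, with no knowledge of $\nu$.
4. In infinite dimensions, uniform continuity on bounded sets cannot be replaced by continuity, or even by local Lipschitz continuity (Example 5.2).

The proof rests on two facts. If the step sizes tend to zero, the residual is small at the iterations where they decrease. Moreover, once the residual is small at a late iteration, it stays small. For the second fact we compare the iterates with a relaxed proximal point sequence. This uses the view of (1.2) as an inexact proximal step [16], the monotonicity of proximal residuals [6], and the idea of almost-orbits (see [15, Sect. 8]).

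Section 2 collects the tools we need, and Sect. 3 states the method and the assumptions. Section 4 contains the convergence analysis, Sect. 5 gives examples, and Sect. 6 concludes.

## 2 Preliminaries

**Lemma 2.1** [4, Lemma 5.31] *Let $\{a_n\},\{b_n\},\{c_n\},\{d_n\}$ be non-negative sequences with $a_{n+1}\le(1+b_n)a_n-c_n+d_n$, $\sum b_n<\infty$ and $\sum d_n<\infty$. Then $\{a_n\}$ converges and $\sum c_n<\infty$.*

**Lemma 2.2** [12] *Let $\emptyset\neq\mathcal C\subset H$. If $\lim\|x_n-p\|$ exists for each $p\in\mathcal C$ and all weak sequential cluster points of $\{x_n\}$ lie in $\mathcal C$, then $\{x_n\}$ converges weakly to a point of $\mathcal C$.*

**Lemma 2.3** [4, Corollaries 20.28 and 25.5, Proposition 20.38] *If $A:H\to H$ is monotone and continuous and $B$ is maximal monotone, then $T:=A+B$ is maximal monotone. In particular, if $\xi_n\in T\eta_n$, $\eta_n\rightharpoonup\eta$ and $\xi_n\to0$, then $0\in T\eta$.*

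For such a $T$, put $J:=J_1^T$ and $R(x):=\|x-Jx\|$. Both $J$ and $I-J$ are nonexpansive, so $R$ is $1$-Lipschitz. If $\xi\in T\eta$, then $\eta=J(\eta+\xi)$, and so $R(\eta)\le\|\xi\|$. Hence
$$R(x)\le\|x-\eta\|+\|\xi\|\qquad\text{for all } x\in H,\ (\eta,\xi)\in Gra(T). \tag{2.1}$$

The next estimate is the source of the constant in (1.4); compare [10, Proposition 3.5].

**Lemma 2.4** *Let $m\in(0,1)$, $\langle a,b\rangle\ge0$ and $\|b\|\le m\|a\|$. Then $(1-m)\|a\|\le\|a-b\|$ and $\|a-b\|^2\le(1+m^2)\langle a-b,a\rangle$.*

*Proof* The first inequality follows from the triangle inequality. For the second,
$$(1+m^2)\langle a-b,a\rangle-\|a-b\|^2=m^2\|a\|^2-\|b\|^2+(1-m^2)\langle a,b\rangle\ge0. \qquad\square$$

## 3 Proposed method

The iteration below is that of [5, 11]. What we propose is to run it under weaker assumptions.

**Assumption 3.1**

(a) $\Omega\neq\emptyset$.

(b) $A:H\to H$ is monotone and continuous, and has linear growth.

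(c) $B:H\to2^H$ is maximal monotone.

**Assumption 3.2** Let $\mu\in(0,1)$, $\theta_n\ge0$ and $\tau_n>0$. The numbers
$$t_n:=1+\sum_{j\ge n}\theta_n\theta_{n+1}\cdots\theta_j,$$
taken from [2], are finite and satisfy

(1) $\displaystyle\limsup_{n\to\infty}\ \tau_n\,(2t_{n+1}^2-3t_{n+1}+2)<\frac{2}{1+\mu^2}$;

(2) $\displaystyle\sum_{n\ge1}\tau_nt_{n+1}=\infty$.

**Algorithm 3.3** *Relaxed inertial Tseng method.*

**Step 0:** Take $x_0,x_1\in H$ and $\lambda_1>0$, and put $n:=1$.

**Step 1:** Form
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=J^B_{\lambda_n}(w_n-\lambda_nAw_n).$$

**Step 2:** Form $z_n=y_n+\lambda_n(Aw_n-Ay_n)$ and
$$\lambda_{n+1}=\begin{cases}\min\Big\{\lambda_n,\dfrac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\Big\},&Aw_n\ne Ay_n,\\[2mm] \lambda_n,&\text{otherwise.}\end{cases} \tag{3.1}$$

**Step 3:** Put $x_{n+1}=(1-\tau_n)w_n+\tau_nz_n$, increase $n$ by one and return to Step 1.

**Remark 3.4** (1) The sequence $\{\lambda_n\}$ is positive and non-increasing. If $y_n=w_n$, then $y_n\in\Omega$ and one may stop. We analyse the infinite sequence in all cases.

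(2) For constant parameters with $\theta<1$, we have $t_n=1/(1-\theta)$, and Assumption 3.2 reduces to (1.4). If $(\theta,\tau)$ satisfies (1.4), then all sequences $\theta_n\in[0,\theta]$ and $\tau_n\in(0,\tau]$ with $\sum\tau_n=\infty$ are admissible, because $1\le t_n\le1/(1-\theta)$.

(3) For $\theta_n=\frac{n-1}{n+a-1}$ with $a>1$, we have $t_n=\frac{n+a-2}{a-1}$. Then $\tau_n=c/n^2$ is admissible whenever $0<c<(a-1)^2/(1+\mu^2)$.

(4) Assumption 3.2 (2) is necessary for convergence on all problems. Take $H=\mathbb R$, $A=0$, $B=\partial|\cdot|$ and $x_0=x_1$. Then $|w_n-z_n|\le\lambda_1$, which gives $\sum|x_{n+1}-x_n|\le\lambda_1\sum\tau_nt_{n+1}$. If this bound is finite and $x_1$ exceeds it, the iterates stay away from the only solution $0$.

**Remark 3.5** Assumption 3.2 of [11] implies ours. Put $\varphi(\beta):=1-\beta+2\beta^2$. In each of the three regimes considered in [11], $\{\theta_n\}\subset[0,1]$ is non-decreasing and, for some $\epsilon>0$,
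$$(1-\theta_{n+1})\Big(\frac1{\tau_n}-\frac{\theta_{n+1}}{\tau_{n+1}}\Big)\ge\varphi(\theta_{n+1})+\epsilon. \tag{3.2}$$
This inequality says that the last line of [11, (4.12)] is non-negative. In particular, $\theta_{n+1}<1$.

Let $\theta=\lim\theta_n$, and take $n$ so large that the right side of (3.2) is at least $\varphi(\theta)$ from $n$ on. Put $\pi_0=1$ and $\pi_k=\theta_{n+1}\cdots\theta_{n+k}$. Iterating (3.2) and telescoping, respectively, give
$$\frac1{\tau_n}\ge\varphi(\theta)\sum_{k\ge0}\frac{\pi_k}{1-\theta_{n+k+1}},\qquad \sum_{k\ge0}\pi_k(1-\theta_{n+k+1})\le1.$$
By the Cauchy–Schwarz inequality, $t_{n+1}^2=(\sum_k\pi_k)^2\le1/(\varphi(\theta)\tau_n)$. Thus all $t_n$ are finite.

Moreover, $\theta_{n+1}\le1-1/t_{n+1}\le\theta$ and $2t^2-3t+2=t^2\varphi(1-1/t)$. So the upper limit in Assumption 3.2 (1) is at most $1$. Finally, [11] requires either $\tau_n\ge\frac12$ or $1/\tau_{n+1}<1/\tau_n+3$, and therefore $\sum\tau_n=\infty$.

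## 4 Convergence analysis

We write $T=A+B$ and
$$s_n=\tau_nt_{n+1},\qquad \beta_n=1-\frac1{t_{n+1}}\in[0,1),\qquad \kappa_n=\frac{\beta_ns_n}{1-\beta_n},\qquad g_n=\frac{s_n\varphi(\beta_n)}{1-\beta_n}.$$
Then $g_n=\tau_n(2t_{n+1}^2-3t_{n+1}+2)$, so $G:=\sup g_n$ is finite. Since $\varphi(\beta)\ge\max\{1-\beta,\beta,\frac12\}$, we have
$$s_n\le G,\qquad \kappa_n\le G,\qquad s_n\le2G(1-\beta_n). \tag{4.1}$$
We also put
$$e_n=(t_n-1)(x_n-x_{n-1}),\qquad u_n=x_n+e_n,\qquad r_n=w_n-z_n,\qquad v_n=r_n/\lambda_n.$$
The definition of $y_n$ gives $(w_n-y_n)/\lambda_n-Aw_n\in By_n$. Hence
$$v_n=\frac{w_n-y_n}{\lambda_n}-(Aw_n-Ay_n)\in Ty_n. \tag{4.2}$$
From $t_n-1=\theta_nt_{n+1}$ we get $e_n=t_{n+1}(w_n-x_n)$. Also, $u_{n+1}-x_n=t_{n+1}(x_{n+1}-x_n)=e_n-s_nr_n$. Therefore
$$u_n-w_n=\beta_ne_n,\qquad u_{n+1}=u_n-s_nr_n,\qquad e_{n+1}=\beta_n(e_n-s_nr_n). \tag{4.3}$$
Finally, let $D_n:=\|r_n\|^2+\|e_n\|^2+\|w_n-y_n\|^2$, and note that $\|u_n-y_n\|^2\le2D_n$. The letters $c$ and $C$ denote positive constants independent of $n$.

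**Lemma 4.1** *Let Assumptions 3.1 and 3.2 hold, and let $p\in\Omega$. Then $\{u_n\}$, $\{w_n\}$ and $\{y_n\}$ are bounded, $e_n\to0$, $\lim\|x_n-p\|$ exists, and*
$$\sum_{n\ge1}s_nD_n<\infty,\qquad \sum_{n\ge1}s_n\langle r_n,y_n-p\rangle<\infty. \tag{4.4}$$

*Proof* By (4.2) and monotonicity, $\langle r_n,y_n-p\rangle\ge0$. Put $V_n=\|u_n-p\|^2+\|e_n\|^2$. We prove three claims.

**Claim 1:** For all $n$,
$$\begin{aligned}V_{n+1}-V_n={}&-2s_n\langle r_n,y_n-p\rangle-s_n\big(2\langle r_n,w_n-y_n\rangle-g_n\|r_n\|^2\big)\\&-(1-\beta_n^2)\|e_n+\kappa_nr_n\|^2.\end{aligned} \tag{4.5}$$

By (4.3), $u_n-p=\beta_ne_n+(w_n-y_n)+(y_n-p)$. Expanding the squares in $V_{n+1}$ gives
$$\begin{aligned}V_{n+1}-V_n={}&-2s_n\langle r_n,y_n-p\rangle-2s_n\langle r_n,w_n-y_n\rangle+s_n^2(1+\beta_n^2)\|r_n\|^2\\&-2s_n\beta_n(1+\beta_n)\langle r_n,e_n\rangle-(1-\beta_n^2)\|e_n\|^2.\end{aligned}$$
Now complete the square, using
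$$(1-\beta_n^2)\kappa_n=s_n\beta_n(1+\beta_n),\qquad s_n^2(1+\beta_n^2)+(1-\beta_n^2)\kappa_n^2=s_ng_n.$$
This gives (4.5).

**Claim 2:** $\{V_n\}$ converges, $\{u_n\}$, $\{w_n\}$, $\{y_n\}$ are bounded, and (4.4) holds.

Choose $m\in(\mu,1)$, $\epsilon>0$ and $n_0$ such that $g_n\le2/(1+m^2)-\epsilon$ for $n\ge n_0$. Let
$$\mathcal I=\{n\ge n_0:\ \lambda_n\|Aw_n-Ay_n\|>m\|w_n-y_n\|\}.$$
For $n\in\mathcal I$, rule (3.1) gives $\lambda_{n+1}<(\mu/m)\lambda_n$. Since $\{\lambda_n\}$ is non-increasing,
$$\sum_{n\in\mathcal I}\lambda_n^2<\infty. \tag{4.6}$$
We shall also use the following bounds, the first of which comes from (4.1):
$$(1-\beta_n^2)\|e_n+\kappa_nr_n\|^2\ge\frac{s_n}{2G}\|e_n+\kappa_nr_n\|^2,\qquad \|e_n\|^2\le2\|e_n+\kappa_nr_n\|^2+2G^2\|r_n\|^2. \tag{4.7}$$

Let $n\ge n_0$ with $n\notin\mathcal I$. Lemma 2.4, with $a=w_n-y_n$ and $b=\lambda_n(Aw_n-Ay_n)$, gives
$$2\langle r_n,w_n-y_n\rangle-g_n\|r_n\|^2\ge\epsilon\|r_n\|^2,\qquad (1-m)\|w_n-y_n\|\le\|r_n\|.$$
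By (4.7), the last two terms of (4.5) then sum to at most $-cs_nD_n$.

Next, $p=J^B_{\lambda_n}(p-\lambda_nAp)$ and $\|w_n-p\|\le\sqrt{2V_n}$. Nonexpansiveness of the resolvent and linear growth give, for every $n$,
$$\|y_n-p\|\le\|w_n-p\|+\lambda_1\|Aw_n-Ap\|\le C(1+\sqrt{V_n}). \tag{4.8}$$
Using linear growth again, $\|Aw_n-Ay_n\|^2\le C(1+V_n)$. For $n\in\mathcal I$, both $\|w_n-y_n\|$ and $\|r_n\|$ are at most $\frac2m\lambda_n\|Aw_n-Ay_n\|$, so
$$\|w_n-y_n\|^2+\|r_n\|^2\le C\lambda_n^2(1+V_n).$$
By (4.1) and (4.7), the last two terms of (4.5) now sum to at most $-cs_nD_n+C\lambda_n^2(1+V_n)$.

Thus, for all $n\ge n_0$,
$$V_{n+1}\le V_n-2s_n\langle r_n,y_n-p\rangle-cs_nD_n+C\,\mathbf 1_{\mathcal I}(n)\,\lambda_n^2(1+V_n).$$
Claim 2 follows from (4.6), Lemma 2.1 and (4.8).

**Claim 3:** $e_n\to0$.

By (4.3), $e_{n+1}=\beta_ne_n+(1-\beta_n)(-\kappa_nr_n)$. Convexity and (4.1) give
$$\|e_{n+1}\|^2\le\|e_n\|^2+Gs_n\|r_n\|^2.$$
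Hence $\{\|e_n\|\}$ converges. Its limit is zero because $\sum s_n\|e_n\|^2<\infty$ and $\sum s_n=\infty$.

By Claims 2 and 3, $\lim\|x_n-p\|^2=\lim V_n$ exists. $\square$

The next lemma takes the place of the lower bound on the step sizes.

**Lemma 4.2** *Let Assumptions 3.1 and 3.2 hold, and put $\delta_n=\frac{s_n}{G}\|u_n-y_n-Gr_n\|^2$. Then $\sum\delta_n<\infty$, and*
$$R(u_n)\le2(1+G\lambda_1)R(u_N)+\Big(\sum_{k\ge N}\delta_k\Big)^{1/2}\qquad\text{for all } n\ge N\ge1. \tag{4.9}$$
*In particular, $\liminf R(u_n)=0$ implies $R(u_n)\to0$.*

*Proof* Summability follows from (4.4). Put $h_n=\lambda_ns_n$ and $\gamma_n=G\lambda_n$. Then $0<h_n\le\gamma_n$, the sequence $\{\gamma_n\}$ is non-increasing, and $u_{n+1}=u_n-h_nv_n$.

Fix $N$ and put $\rho=R(u_N)$. We define pairs $(\eta_n,\xi_n)\in Gra(T)$ for $n\ge N$. Start with $\eta_N=Ju_N$ and $\xi_N=u_N-Ju_N$, and continue by
$$q_n=\eta_n+\gamma_n\xi_n,\qquad \tilde q_n=q_n-h_n\xi_n,\qquad \eta_{n+1}=J^T_{\gamma_n}\tilde q_n,\qquad \xi_{n+1}=\frac{\tilde q_n-\eta_{n+1}}{\gamma_n}.$$

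**Claim 1:** $\|\xi_n\|\le\rho$ for all $n\ge N$.

Let $a=\xi_{n+1}-\xi_n$. Then $\eta_{n+1}-\eta_n=-h_n\xi_n-\gamma_na$. Monotonicity of $T$ gives
$$\langle a,\xi_n\rangle\le-\frac{\gamma_n}{h_n}\|a\|^2\le-\|a\|^2.$$
Hence $\|\xi_{n+1}\|^2=\|\xi_n\|^2+2\langle a,\xi_n\rangle+\|a\|^2\le\|\xi_n\|^2$. Since $\|\xi_N\|=\rho$, the claim follows.

**Claim 2:** $\|u_{n+1}-\tilde q_n\|^2\le\|u_n-q_n\|^2+\delta_n$.

Let $b=v_n-\xi_n$ and $f=u_n-y_n-\gamma_nv_n=u_n-y_n-Gr_n$. Then
$$u_n-q_n=(y_n-\eta_n)+f+\gamma_nb,$$
and $\langle b,y_n-\eta_n\rangle\ge0$ by (4.2). Using $h_n\le\gamma_n$, we obtain
$$\begin{aligned}\|u_{n+1}-\tilde q_n\|^2&=\|u_n-q_n\|^2-2h_n\langle b,u_n-q_n\rangle+h_n^2\|b\|^2\\&\le\|u_n-q_n\|^2-h_n\gamma_n\|b\|^2+2h_n\|b\|\|f\|\\&\le\|u_n-q_n\|^2+\frac{h_n}{\gamma_n}\|f\|^2.\end{aligned}$$
The last term equals $\delta_n$, which proves Claim 2.

Now let $d_n=\|u_n-q_n\|$. Since $q_{n+1}=\tilde q_n-(\gamma_n-\gamma_{n+1})\xi_{n+1}$, the two claims give
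$$d_{n+1}\le\sqrt{d_n^2+\delta_n}+(\gamma_n-\gamma_{n+1})\rho.$$
For $X,Y,\delta\ge0$ we have $\sqrt{(X+Y)^2+\delta}\le X+\sqrt{Y^2+\delta}$. By induction,
$$d_n\le d_N+(\gamma_N-\gamma_n)\rho+\Big(\sum_{k=N}^{n-1}\delta_k\Big)^{1/2}.$$
Here $d_N\le(1+\gamma_N)\rho$. By (2.1), $R(u_n)\le\|u_n-\eta_n\|+\rho\le d_n+(1+\gamma_n)\rho$, and (4.9) follows. The last assertion is obtained by letting $N\to\infty$ along a subsequence on which $R(u_N)\to0$. $\square$

**Theorem 4.3** *Let $\{x_n\}$ be generated by Algorithm 3.3 under Assumptions 3.1 and 3.2. Suppose that at least one of the following holds:*

(i) *$A$ is uniformly continuous on bounded sets (which is automatic if $\dim H<\infty$);*

(ii) *$A+B=\partial F$ for a proper, lower semicontinuous, convex function $F$.*

*Then $R(x_n)\to0$ and $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof* It is enough to prove that
$$\liminf_{n\to\infty}R(u_n)=0. \tag{4.10}$$
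Indeed, Lemma 4.2 and $e_n\to0$ then give $R(x_n)\to0$. If $x_{n_k}\rightharpoonup x^*$, then $Jx_{n_k}\rightharpoonup x^*$, while $x_{n_k}-Jx_{n_k}\in T(Jx_{n_k})$ tends to zero. Hence $x^*\in\Omega$ by Lemma 2.3, and Lemmas 4.1 and 2.2 give weak convergence.

By (2.1), (4.2) and (4.3),
$$R(u_n)\le\|e_n\|+\|w_n-y_n\|+\|v_n\|. \tag{4.11}$$
Let $\mathcal D=\{n:\lambda_{n+1}<\lambda_n\}$. For $n\in\mathcal D$, (3.1) and (4.2) give
$$\|w_n-y_n\|=\frac{\lambda_{n+1}}{\mu}\|Aw_n-Ay_n\|,\qquad \|v_n\|\le\Big(1+\frac1\mu\Big)\|Aw_n-Ay_n\|. \tag{4.12}$$
As before, let $h_n=\lambda_ns_n$. We distinguish four cases.

**Case 1:** $\inf\lambda_n>0$. By (4.4) and $\sum s_n=\infty$, we have $D_n\to0$ along a subsequence. Along it $v_n=r_n/\lambda_n\to0$, and (4.11) gives (4.10).

In the remaining cases $\lambda_n\to0$, so $\mathcal D$ is infinite. The sequence $\{Aw_n-Ay_n\}$ is bounded by Lemma 4.1 and linear growth. Thus (4.12) shows that $w_n-y_n\to0$ along $\mathcal D$ and that $\{v_n\}_{n\in\mathcal D}$ is bounded.

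**Case 2:** $\lambda_n\to0$ and (i) holds. Then $Aw_n-Ay_n\to0$ along $\mathcal D$. By (4.12), $v_n\to0$ along $\mathcal D$, and (4.11) gives (4.10).

**Case 3:** $\lambda_n\to0$, (ii) holds and $\sum h_n=\infty$. Let $p\in\Omega=\operatorname{argmin}F$. Since $y_n-Jy_n\in\partial F(Jy_n)$ and $v_n\in\partial F(y_n)$,
$$R(y_n)^2\le F(y_n)-F(Jy_n)\le F(y_n)-F(p)\le\langle v_n,y_n-p\rangle.$$
Therefore
$$h_nR(u_n)^2\le2h_nR(y_n)^2+2h_n\|u_n-y_n\|^2\le2s_n\langle r_n,y_n-p\rangle+4\lambda_1s_nD_n.$$
The right side is summable by (4.4). As $\sum h_n=\infty$, we obtain (4.10).

**Case 4:** $\lambda_n\to0$ and $\sum h_n<\infty$. Let $N\in\mathcal D$ and $n\ge N$. By monotonicity, $\langle v_n,y_n-y_N\rangle\ge\langle v_N,y_n-y_N\rangle\ge-C$, with $C$ independent of $n$ and $N$. Hence
$$\begin{aligned}\|u_{n+1}-y_N\|^2&=\|u_n-y_N\|^2-2s_n\langle r_n,u_n-y_n\rangle-2h_n\langle v_n,y_n-y_N\rangle+s_n^2\|r_n\|^2\\&\le\|u_n-y_N\|^2+C(s_nD_n+h_n).\end{aligned}$$
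Summing gives
$$\sup_{n\ge N}\|u_n-y_N\|^2\le\|u_N-y_N\|^2+C\sum_{k\ge N}(s_kD_k+h_k).$$
The right side tends to zero as $N\to\infty$ in $\mathcal D$. So $\{u_n\}$ is a Cauchy sequence, and $w_n$ and $y_n$ converge strongly to its limit along $\mathcal D$. By continuity of $A$ at that limit, $Aw_n-Ay_n\to0$ along $\mathcal D$. We conclude as in Case 2. $\square$

By Remark 3.5, Theorem 4.3 contains [11, Theorem 4.2]. We now estimate the computable residual $v_n\in(A+B)y_n$.

**Theorem 4.4** *Let Assumptions 3.1 and 3.2 hold, and let $A$ be uniformly continuous on bounded sets. Let $\mathbb B$ be a ball containing all $w_n$ and $y_n$, and put*
$$\omega(\rho)=\sup\{\|Ax-Ay\|:\ x,y\in\mathbb B,\ \|x-y\|\le\rho\},\qquad S_n=\sum_{k=1}^n\tau_kt_{k+1}.$$
*Then there is a constant $C$, depending on the problem, the parameters and the starting points, such that*
$$\min_{1\le k\le n}\|v_k\|\le C\big(S_n^{-1/2}+\omega(S_n^{-1/2})\big)\qquad\text{for all } n\ge1.$$

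*Proof* Put $\rho=S_n^{-1/2}$. If some $k\in\mathcal D$ with $k\le n$ satisfies $\|w_k-y_k\|\le\rho$, then $\|v_k\|\le(1+1/\mu)\omega(\rho)$ by (4.12).

Otherwise, $\|w_k-y_k\|>\rho$ for every $k\in\mathcal D$ with $k\le n$. Dividing the segment $[w_k,y_k]$ into pieces of length at most $\rho$ gives $\|Aw_k-Ay_k\|\le2\|w_k-y_k\|\,\omega(\rho)/\rho$. By (3.1),
$$\frac1{\lambda_n}\le\max\Big\{\frac1{\lambda_1},\ \frac{2\omega(\rho)}{\mu\rho}\Big\}.$$
Let $Q=\sum_ks_k\|r_k\|^2$, which is finite by (4.4). Then $\lambda_n^2S_n\min_{k\le n}\|v_k\|^2\le Q$, and so
$$\min_{k\le n}\|v_k\|\le\sqrt Q\,\max\Big\{\frac\rho{\lambda_1},\ \frac{2\omega(\rho)}\mu\Big\}. \qquad\square$$

If $A$ is $\nu$-Hölder continuous and $\liminf\tau_n>0$, the bound is $O(n^{-\nu/2})$. This is the order obtained for extragradient methods in [7]. Here it needs neither a line search nor knowledge of the Hölder exponent or constant.

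## 5 Examples

Our examples are analytical. The first shows that vanishing step sizes do occur, and the other two test the hypotheses on $A$.

**Example 5.1** Let $0<\nu<1$, let $\mathcal K$ be a matrix and let $b$ be a data vector. Consider the following variant of the restoration problem in [11]:
$$\min_{x\in\mathbb R^d}\ \frac1{1+\nu}\|\mathcal Kx-b\|_{1+\nu}^{1+\nu}+\chi\|x\|_1,\qquad \chi\ge0.$$
Take $B=\chi\,\partial\|\cdot\|_1$ and $Ax=\mathcal K^\top\psi(\mathcal Kx-b)$, where $\psi(\alpha)=\operatorname{sign}(\alpha)|\alpha|^\nu$ acts componentwise. The problem has a solution and $A$ is monotone and $\nu$-Hölder continuous. Theorems 4.3 and 4.4 therefore apply under Assumption 3.2.

In the scalar case $\mathcal K=1$, $b=\chi=0$, we get $w_n\to0$ and $y_n\to0$. Whenever $w_n\ne0$, we have $y_n\neq w_n$, and (3.1) gives
$$\lambda_{n+1}\le\frac\mu\nu\max\{|w_n|,|y_n|\}^{1-\nu}.$$
Thus $\lambda_n\to0$ unless $w_n=0$ for all large $n$.

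**Example 5.2** Let $\theta_n=0$, $\tau_n=1$, $\mu\in(0,1)$ and $\lambda_1=1/400$, so that Assumption 3.2 holds. We construct a bounded, locally Lipschitz, monotone $A$ and a continuous skew linear $B$ with $0\in\Omega$, for which $\{x_n\}$ does not converge weakly.

Let $X$ be the complex space $L^2((-1,1),d\alpha/2)$, and regard $H=\mathbb C\times X$ as a real Hilbert space. Put
$$B(\zeta,f)=(i\zeta,\ i\alpha f(\alpha)),\qquad E_\sigma(\alpha)=e^{-i\sigma\alpha},\qquad U(\sigma)(\zeta,f)=(e^{-i\sigma}\zeta,\ E_\sigma f).$$
Then $B$ is skew with norm one, and $U(\sigma)=e^{-\sigma B}$ is an isometry. Moreover,
$$\|J^B_\lambda-U(\lambda)\|\le\frac{\lambda^2}2,\qquad \langle E_\sigma,E_{\sigma'}\rangle=\frac{\sin(\sigma-\sigma')}{\sigma-\sigma'}\le\frac12\quad\text{if }|\sigma-\sigma'|\ge2. \tag{5.1}$$
Let $x_0=x_1=(1,E_0)$. We first build a sequence and then an operator $A$ that generates it.

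*Step 1: two kinds of steps.* We always take $y_n=J^B_{\lambda_n}x_n$. A *free step* sets $x_{n+1}=y_n$ and $\lambda_{n+1}=\lambda_n$. A *kick* in the direction of a unit vector $a\in X$ sets
$$x_{n+1}=y_n-4\lambda_n(0,a),\qquad \lambda_{n+1}=\frac\mu4\|x_n-y_n\|.$$
Let $\sigma_n=\lambda_1+\dots+\lambda_{n-1}$, and let $f_n$ and $\hat f_n$ be the $X$-components of $x_n$ and $y_n$.

The sequence will consist of stages. Stage $k$ starts at an index $N_k$ with step size $\ell_k=\lambda_{N_k}$, where $N_1=1$. It consists of free steps followed by one kick, and it increases $\sigma_n$ by at most $4$.

As long as $\|x_n\|\le2$, a kick gives $\lambda_{n+1}=\frac\mu4\lambda_n\|By_n\|\le\lambda_n/2$. Also, by (5.1), the increments of $U(-\sigma_n)x_n$ during stage $k$ have total norm at most $4\ell_k+4\ell_k$. Since $\sum8\ell_k\le16\lambda_1<1/20$, induction gives $\|x_n\|\le2$ and
$$\|x_n-U(\sigma_n)x_1\|\le\frac1{20},\qquad \|y_n-U(\sigma_{n+1})x_1\|\le\frac1{20}. \tag{5.2}$$
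In particular, $By_n\neq0$, so the step sizes stay positive.

*Step 2: choice of the kicks.* In stage $k$, make tentative free steps up to the first index $m$ with $\sigma_{m+1}\ge\sigma_{N_k}+3$. These steps also satisfy (5.2). Put $\rho_k=\|\hat f_m\|\ge19/20$ and $a_k=\hat f_m/\rho_k$.

If $\|f-E_\sigma\|\le1/20$ with $\sigma\le\sigma_{N_k}+1$, then (5.1) and (5.2) give $\langle f,\hat f_m\rangle<0.61<\rho_k^2$. That is, $\langle f,a_k\rangle<\rho_k$.

Let $n_k\in[N_k,m]$ be the first index with $\langle\hat f_{n_k},a_k\rangle\ge\rho_k$; such an index exists because $m$ qualifies. Discard the later tentative steps, make step $n_k$ a kick in the direction $a_k$, and put $N_{k+1}=n_k+1$. By the preceding paragraph, $\sigma_{N_{k+1}}>\sigma_{N_k}+1$, and
$$\langle f_j,a_k\rangle<\rho_k\quad(j\le n_k),\qquad \langle\hat f_j,a_k\rangle<\rho_k\quad(j<n_k). \tag{5.3}$$

A free step lowers the squared norm of the $X$-component by at most $(21/20)^2\ell_k^2$. Hence $\|\hat f_{n_k}\|^2\le\rho_k^2+5\ell_k$, and
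$$\|f_{n_k+1}\|^2\le\rho_k^2+5\ell_k-8\ell_k\rho_k+16\ell_k^2<\rho_k^2.$$
Since $\rho_k\le\|\hat f_{n_k}\|$, it follows that $\|f_{n+1}\|\le\|\hat f_n\|\le\|f_n\|$ at every step.

Choose $b_k\in[\frac12,\rho_k)$ larger than $\|f_{n_k+1}\|$ and than the finitely many inner products in (5.3). Then *among all the points $f_n$ and $\hat f_n$, only $\hat f_{n_k}$ satisfies $\langle\,\cdot\,,a_k\rangle>b_k$.*

*Step 3: asymptotic behaviour.* We have $\sigma_n\to\infty$ and $\lambda_n\to0$. The increments of $U(-\sigma_n)x_n$ are summable, so this sequence converges to some $(\zeta_\infty,f_\infty)$, with $|\zeta_\infty|\ge19/20$. The first component of $x_n$ is therefore $e^{-i\sigma_n}\zeta_\infty+o(1)$, which has a whole circle of cluster points. Thus $\{x_n\}$ has no weak limit.

In the same way, $\rho_ka_k=E_{\sigma^{(k)}}f_\infty+o(1)$ for some $\sigma^{(k)}\to\infty$. By the Riemann–Lebesgue lemma, $a_k\rightharpoonup0$.

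*Step 4: the operator.* Put $c_k=(\langle\hat f_{n_k},a_k\rangle-b_k)/4>0$. For $f\in X$, let $\pi(f)$ maximize
$$\sum_k\Big(\pi_k\big(\langle f,a_k\rangle-b_k\big)-\frac{c_k}2\pi_k^2\Big)$$
over the finitely supported sequences with $\pi_k\ge0$ and $\sum\pi_k\le4$. Define
$$A(\zeta,f)=\Big(0,\ \sum_k\pi_k(f)\,a_k\Big).$$
On any ball of radius $1/4$, we have $\langle f,a_k\rangle<\frac12\le b_k$ for all large $k$, because $a_k\rightharpoonup0$. The corresponding $\pi_k$ must vanish. On such a ball the problem is thus finite dimensional and strongly concave, so $\pi(f)$ exists, is unique and is Lipschitz in $f$.

Comparing the objective values of $\pi(f)$ and $\pi(f')$ at $f$ and at $f'$ gives
$$\sum_k\big(\pi_k(f)-\pi_k(f')\big)\langle f-f',a_k\rangle\ge0.$$
Hence $A$ is monotone and locally Lipschitz, $\|Ax\|\le4$ for all $x$, and $A0=0$. In particular, Assumption 3.1 holds.

By Step 2, $Ay_{n_k}=4(0,a_k)$, and $A$ vanishes at every $x_n$ and at every other $y_n$. So the sequence we constructed is exactly the one generated by Algorithm 3.3, and it does not converge weakly.

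**Example 5.3** Some restriction on growth is needed, even in $\mathbb R$. Let $Ax=x^3$, $B=0$, $\theta_n=0$, $\tau_n=1$ and $\mu=\frac12$, and put $m_n=\lambda_nx_n^2$. For $x_n\ne0$,
$$x_{n+1}=\big(1+m_n(m_n-1)^3\big)x_n,\qquad \lambda_{n+1}x_n^2=\min\Big\{m_n,\ \frac1{2(m_n^2-3m_n+3)}\Big\}.$$
If $m_n\ge3$, then $|x_{n+1}|\ge8m_n|x_n|$ and $\lambda_{n+1}x_n^2\ge1/(2m_n^2)$, so $m_{n+1}\ge32$. Hence $|x_n|\to\infty$ whenever $\lambda_1x_1^2\ge3$.

## 6 Conclusion

The relaxed inertial Tseng method with step size (3.1) needs neither Lipschitz continuity nor a line search. For a solvable MIP with $A$ of linear growth and parameters satisfying Assumption 3.2, it converges weakly when $A$ is uniformly continuous on bounded sets. It also converges weakly when $A$ is merely continuous and $A+B$ is a convex subdifferential. In infinite dimensions, local Lipschitz continuity cannot replace these two hypotheses.

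Our rate concerns the best iterate; for the last iterate we prove $R(x_n)\to0$ without a rate. We have not sought the weakest growth condition. In particular, the results of [9, 13], which treat locally Lipschitz operators of arbitrary growth by other methods, are not contained in ours.
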